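# Limits of adaptive coupling strengths in distributed average tracking with recurrent reference inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines which values the adaptive coupling strengths learn in the edge-based average tracking algorithm of Zhao, Duan and Li. The graph is undirected and connected, the signal dynamics are stabilizable with an input matrix of full column rank, and the inputs are bounded and continuous. Suppose that the inputs are uniformly recurrent and the adaptation rate exceeds an explicit threshold. As the two leakage coefficients tend to zero in fixed ratio, the steady-state error vanishes, and the switching strengths approach the least-norm edge capacities that can route every limiting imbalance of the inputs. The threshold is sharp for two scalar agents. A modified algorithm, which needs no information on the graph or the input bound, tracks exactly and converges to the optimal capacities whenever the inputs have sublinear return times, as almost periodic and stationary ergodic inputs do. Two bursting results show that the small residual set asserted for the original algorithm is not valid in general.

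## I. Introduction

In distributed average tracking, each agent of a network observes one time-varying signal and must reproduce the average of all the signals through local communication. Applications and linear algorithms are surveyed in [1]. Signum couplings give exact tracking of signals with bounded derivatives [2], and higher-order versions are available [3]. Zhao, Duan and Li [4] treated signals generated by general linear dynamics with unknown bounded inputs; see also [5]. To avoid global information, they placed two adaptive coupling strengths on each edge and gave each a leakage term, the σ-modification of [6].

The available analyses say little about the values that such strengths take. With leakage, they establish ultimate boundedness [4], [5], [7]. Without leakage, as in [8], the strengths can only increase, so their limits retain the initial values and the transient. In a single sliding-mode loop, the gain can be adapted to the least admissible level [9]. On a graph with cycles there is in general no least level, because one edge can relieve another. It is therefore natural to ask how the adaptive law of [4] divides the load among the edges.

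This note shows that, for small leakage and under the conditions below, the law solves an optimization problem that it was not designed to solve. The problem is a convex-cost version of single-commodity robust network design [10]: find the cheapest edge capacities that can route each member of a set of demands. There are three contributions.

First, for uniformly recurrent inputs and an adaptation rate $\nu>\nu_*$, the small-leakage limit of the algorithm of [4] is identified, along with the leading term of the mean disagreement on each edge (Theorem 1).

Second, for inputs with sublinear return times, a modified algorithm attains exact tracking and exactly optimal strengths at every adaptation rate. The cost can be prescribed within a class of separable strongly convex functions (Theorem 2).

Third, the threshold $\nu_*$ is shown to be sharp for two scalar agents, and recurrence cannot be omitted on any graph (Theorems 3 and 4).

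Three earlier ideas are related. Vanishing Tikhonov regularization selects least-norm equilibria of monotone evolution equations [11], and the leakage plays a similar role here. Physarum dynamics optimize networks by local capacity updates, for a fixed list of demands routed by electrical flows [12]. Bursting is a known phenomenon in adaptive control [13], [14]. In the present problem the demands are unknown and appear one at a time, and they act through agents that may be unstable, so the closed loop need not be monotone. To the author's knowledge, the limit of the strengths has not been identified before.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the vector of ones. $R^m_+$ is the nonnegative orthant, and $L^+$ is the pseudoinverse of $L$.

## II. Preliminaries

### A. Graph Theory

**Assumption 1.** The graph has $N\ge2$ nodes and $m$ edges, and is undirected and connected.

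Orient the edges arbitrarily. Let $D$ be the incidence matrix, with columns $D_e$, and let $\lambda_2$ be the least positive eigenvalue of $L=DD^T$. Write $\mathcal N_i$ for the set of neighbors of node $i$. Put $\mathbf D=D\otimes I_p$ and $\mathcal X=\{v\in(R^p)^N:\sum_iv_i=0\}$. Then
$$\lambda_2\|y\|^2\le\sum_{e=(i,j)}\|y_i-y_j\|^2,\qquad y\in\mathcal X.\tag{1}$$

A vector $b\in R^m_+$ *carries* $v\in\mathcal X$ if $\mathbf Dg=v$ for some flow $g\in(R^p)^m$ with $\|g_e\|\le b_e$ on every edge. Define $w_e=\|L^+D_e\|>0$. Then $\|w\|^2=\operatorname{tr}(L^+LL^+)=\operatorname{tr}L^+$.

**Lemma 1.** Let $v,v',y\in\mathcal X$.

1. If $b$ carries $v$, then $v^Ty\le\sum_{e=(i,j)}b_e\|y_i-y_j\|$.
2. The vector $\|v\|w$ carries $v$. If $b$ carries $v$, then $b+\|v-v'\|w$ carries $v'$.
3. $\|y\|\le\sum_{e=(i,j)}w_e\|y_i-y_j\|$.

**Proof:** Part 1 follows from $v^Ty=g^T\mathbf D^Ty$. The electrical flow $g=(D^TL^+\otimes I_p)v$ satisfies $\mathbf Dg=v$, and $\|g_e\|\le w_e\|v\|$ by the Cauchy–Schwarz inequality. Since flows add, part 2 follows. For part 3, use parts 1 and 2 with $v=y$. ∎

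### B. Reference Signals and Optimal Capacities

The reference signals satisfy $\dot r_i=Ar_i+Bf_i(t)$, with $r_i\in R^n$ and $f_i\in R^p$.

**Assumption 2.** The pair $(A,B)$ is stabilizable, $B$ has full column rank, and each $f_i$ is continuous and bounded.

The *demand* $d(t)\in\mathcal X$ has components $d_i=f_i-\frac1N\sum_kf_k$. Let $\mathcal S$ be its set of limit points as $t\to\infty$. This set is nonempty and compact, and $\operatorname{dist}(d(t),\mathcal S)\to0$.

**Definition 1.** Given $v\in\mathcal S$, $\eta>0$ and $h\in(0,1]$, a *visit* is an interval of length $h$ on which $\|d-v\|\le\eta$. Let $T(t)$ be the waiting time from $t$ to the start of the next visit. The demand is *uniformly recurrent* if, for all $v$ and $\eta$, some $h$ makes $T$ bounded. It is *sublinearly recurrent* if, for all $v$ and $\eta$, some $h$ gives $T(t)=o(t)$.

**Remark 1.** Almost periodic demands are uniformly recurrent, and remain so when a vanishing transient is added. A stationary ergodic demand with uniformly bounded continuous paths is almost surely sublinearly recurrent, with $\mathcal S$ the support of $d(0)$. Indeed, take $v$ in a countable dense subset of the support and $\eta$ rational. For small $h$, the interval $[0,h]$ is a visit with positive probability. By the ergodic theorem the starting times of visits have a positive density, which forces $T(t)=o(t)$.

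Let $\ell_e:R_+\to R_+$ satisfy $\ell_e(0)=0$ and, for some constants $0<l_1\le l_2$,
$$l_1(s-s')\le\ell_e(s)-\ell_e(s')\le l_2(s-s'),\qquad s\ge s'.\tag{2}$$
Write $\ell(b)=(\ell_e(b_e))_e$. The robust design problem is
$$\min_{b\in\mathcal F}\ J(b)=\sum_e\int_0^{b_e}\ell_e(s)\,ds,\qquad \mathcal F=\{b\in R^m_+:\ b\text{ carries every }v\in\mathcal S\}.\tag{3}$$
The set $\mathcal F$ is nonempty, closed and convex. Hence (3) has a unique solution $b^*$, and
$$\ell(b^*)^T(b-b^*)\ge0,\qquad b\in\mathcal F.\tag{4}$$
For $\ell_e(s)=s$, the solution is the least-norm point of $\mathcal F$.

## III. Limit of the adaptive coupling strengths under small leakage

Fix $Q>0$, and let $P>0$ solve
$$PA+A^TP-PBB^TP+Q=0.\tag{5}$$
Put $\omega_{ij}=B^TP(x_i-x_j)$ and $\epsilon(t)=\varepsilon e^{-\varphi t}$. Consider the algorithm
$$\begin{aligned}
\dot s_i&=As_i-B\sum_{j\in\mathcal N_i}g_{ij},\qquad x_i=s_i+r_i,\qquad s_i(0)=0,\\
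g_{ij}&=\alpha_{ij}\omega_{ij}+\big(\beta_{ij}+c\|\omega_{ij}\|^{1/2}\big)\frac{\omega_{ij}}{\|\omega_{ij}\|+\epsilon},
\end{aligned}\tag{6}$$
with the following adaptive laws on each edge $e=(i,j)$:
$$\dot\alpha_e=\mu\big(\|\omega_e\|^2-\theta\chi\alpha_e\big),\qquad
\dot\beta_e=\nu\big(\psi_e-\chi\ell_e(\beta_e)\big),\qquad
\psi_e=\frac{\|\omega_e\|^2}{\|\omega_e\|+\epsilon}.\tag{7}$$
Here $\mu,\nu,\theta,\varepsilon,\varphi>0$ and $c\ge0$. The initial strengths are nonnegative and symmetric in $i,j$, and (7) preserves both properties.

**The adaptive algorithm of [4] is the case $c=0$, $\ell_e(s)=s$, with constant leakage coefficients $\chi$ and $\vartheta=\theta\chi$.** The added generality is used in Section IV.

Since $g_{ji}=-g_{ij}$, we have $\sum_is_i\equiv0$. The tracking errors $\xi_i=x_i-\frac1N\sum_kr_k$ therefore sum to zero, and
$$\dot\xi=(I\otimes A)\xi+(I\otimes B)(d-\mathbf Dg).\tag{8}$$
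Let bars denote means over an interval $\mathcal I$ of length $h\le1$. Integrating (8) and using the rank of $B$ gives
$$\|\bar d-\mathbf D\bar g\|\le\frac{C_B}{h}\max_{\mathcal I}\|\xi\|,\tag{9}$$
where $C_B$ depends only on $A$ and $B$. The next lemma shows that $\mathcal F$ constrains every edge-based design.

**Lemma 2.** Let $d$ be sublinearly recurrent. If any edge signals $g$ in (8) achieve $\xi\to0$ with $\limsup_{t\to\infty}\|g_e\|\le b_e$ for all $e$, then $b\in\mathcal F$.

**Proof:** Fix $v\in\mathcal S$ and $\eta>0$. On a sufficiently late visit, $\|\bar g_e\|\le b_e+\eta w_e$, and (9) gives $\|\mathbf D\bar g-v\|\le2\eta$. By Lemma 1, $b+3\eta w$ carries $v$. Let $\eta\to0$. ∎

Let $\kappa\in[0,1]$ be the least nonnegative number with $PA+A^TP\le\kappa PBB^TP$, and define
$$\nu_*=\frac{\kappa^2}{16}\,\lambda_{\max}(B^TPB)\operatorname{tr}L^+.\tag{10}$$
In particular, $\nu_*=0$ when $PA+A^TP\le0$.

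Two cases are analyzed together.

- **Case (a):** $\chi\in(0,1]$ is constant and $d$ is uniformly recurrent.
- **Case (b):** $\chi(t)=1/(1+t)$ and $d$ is sublinearly recurrent.

Below, $\eta\in(0,1]$ is an accuracy parameter. The constants $C,C_0,C_1,\dots$ do not depend on $\eta$, on $\chi$, or on the solution. A statement holds *at late times* if it holds from some time on, where that time may depend on everything. It holds *eventually* if it holds at late times, provided in case (a) that $\chi$ is below a positive bound. That bound may depend on $\eta$, but not on the solution.

Put $y=(I\otimes B^TP)\xi\in\mathcal X$, so that $\omega=\mathbf D^Ty$. We use the Lyapunov function of [4] with an arbitrary center $a,b\in R^m_+$:
$$V_{a,b}=\xi^T(I\otimes P)\xi+\frac{\|\alpha-a\|^2}{\mu}+\frac{\|\beta-b\|^2}{\nu}.$$
Note that $0\le\|\omega_e\|-\psi_e\le\epsilon$. Hence, whenever $b$ carries $d(t)$, Lemma 1 gives $y^Td\le\sum_eb_e(\psi_e+\epsilon)$. At such times, differentiation along (7) and (8) yields
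$$\begin{aligned}
\dot V_{a,b}\le{}&\xi^T\big(I\otimes(PA+A^TP)\big)\xi-2\sum_e\big(a_e\|\omega_e\|^2+c\|\omega_e\|^{1/2}\psi_e\big)\\
&-2\chi\big[\theta\alpha^T(\alpha-a)+\ell(\beta)^T(\beta-b)\big]+2\epsilon\mathbf 1^Tb.
\end{aligned}\tag{11}$$
By (5), the first term equals $\|y\|^2-\xi^T(I\otimes Q)\xi$. It is also at most $\kappa\|y\|^2$.

The first step is essentially the boundedness argument of [4]. It does not use recurrence.

**Lemma 3.** Every solution exists for all $t\ge0$. At late times, $\|\xi\|$, $\|\dot\xi\|$, $\|\alpha\|$ and $\|\beta\|$ are at most $C_0$, and $\int_s^t\|\xi\|^2\le C_0$ whenever $\int_s^t\chi\le1$.

**Proof:** Take $a=\mathbf 1/(2\lambda_2)$. By (1), $2\sum_ea_e\|\omega_e\|^2\ge\|y\|^2$. Moreover,
$$2\alpha^T(\alpha-a)\ge\|\alpha-a\|^2-\|a\|^2,\qquad 2\ell(\beta)^T(\beta-b)\ge l_1\|\beta-b\|^2-\|\ell(b)\|^2/l_1.$$
Set $\gamma=\min\{\lambda_{\min}(Q)/(2\lambda_{\max}(P)),\,\mu\theta,\,\nu l_1\}$. Since $\chi\le1$, (11) implies
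$$\dot V_{a,b}\le-\tfrac12\lambda_{\min}(Q)\|\xi\|^2-\gamma\chi V_{a,b}+\chi\Big(\theta\|a\|^2+\frac{\|\ell(b)\|^2}{l_1}\Big)+2\epsilon\mathbf 1^Tb.\tag{12}$$
For $b=w\sup_t\|d(t)\|$, this holds at all times. The vector field is locally Lipschitz in the state, so solutions are unique and global. Since $\int_0^\infty\chi=\infty$ and $\epsilon$ is integrable, comparison gives $\limsup V_{a,b}\le C$. The bound on $\dot\xi$ follows from (8), and the integral bound follows by integrating (12). ∎

By part 3 of Lemma 1, (7) and Lemma 3, at late times
$$\|y\|\le\sum_ew_e(\psi_e+\epsilon)\le\frac1\nu w^T\dot\beta+C(\chi+\epsilon).\tag{13}$$

Call $[s,t]$ a *window* if $\int_s^t\chi=\eta$. The second step shows that the strengths become nearly feasible.

**Lemma 4.** Eventually, $\beta(t)+C_1\eta w\in\mathcal F$, and the window ending at $t$ contains a time at which $\|\xi\|\le\eta$.

**Proof:** Fix $v$ in a finite $\eta$-net of $\mathcal S$, and take $h$ from Definition 1. A window has length $\eta/\chi$ in case (a), and $(e^\eta-1)(1+s)$ in case (b). Thus, for any fixed integer $k$, the window ending at $t$ eventually contains $k$ disjoint visits. By Lemma 3, one of them, say $\mathcal I$, satisfies $\int_{\mathcal I}\|\xi\|^2\le C_0/k$.

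Since $\xi$ is $C_0$-Lipschitz, $k$ can be chosen in terms of $C_0,h,\eta$ alone so that this forces $\max_{\mathcal I}\|\xi\|\le h\eta^2$. This proves the second assertion, and (9) gives $\|\mathbf D\bar g-v\|\le C\eta$.

Next, $\dot\beta_e\ge-C\chi$, so $\beta_e$ loses at most $C\eta$ within a window. For $\tau\in\mathcal I$, (6) therefore gives
$$\|g_e(\tau)\|\le\beta_e(\tau)+C\eta\le\beta_e(t)+C\eta.$$
Hence $\beta(t)+C\eta\mathbf 1$ carries $\mathbf D\bar g$. By Lemma 1 and $w_e>0$, the vector $\beta(t)+C_1\eta w$ carries every point of $\mathcal X$ within $\eta$ of $v$. The net is finite, so the first assertion follows. ∎

Lemma 4 does not exclude large errors between the times that it provides. The third step excludes them.

**Lemma 5.** Suppose that $c>0$ or $\nu>\nu_*$. For each sufficiently small $\eta$, eventually $\|\xi(t)\|\le C\eta$.

**Proof:** By Lemma 4, choose $s\le t$ with $\int_s^t\chi\le\eta$ and $\|\xi(s)\|\le\eta$. Since $s\to\infty$ as $t\to\infty$, we may assume that Lemmas 3 and 4 apply from time $s$ on. We may also assume that $\int_s^\infty\epsilon\le\eta^2$ and that $\operatorname{dist}(d,\mathcal S)\le\eta$ on $[s,\infty)$. Set
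$$a=\alpha(s),\qquad b=\beta(s)+(C_1+1)\eta w,\qquad\rho=(V_{a,b}+\eta^2)^{1/2}.$$
Then $b$ carries $d$ throughout $[s,t]$, $\rho\ge\eta$, and $\rho(s)\le C\eta$. The bracket in (11) is at most $C\rho$ in absolute value. Hence, on $[s,t]$,
$$\dot\rho\le\frac{1}{2\rho}\Big(\kappa\|y\|^2-2c\sum_e\|\omega_e\|^{1/2}\psi_e\Big)+C\Big(\chi+\frac\epsilon\eta\Big).\tag{14}$$
Also, $\int_s^t(\chi+\epsilon/\eta)\le2\eta$. It suffices to show that $\rho(t)\le C\eta$.

*Suppose that $c>0$.* There is a constant $\rho_0>0$ such that $\rho\le\rho_0$ implies $\|\omega_e\|^{1/2}\le2c\lambda_2$ for all $e$. By (1),
$$\kappa\|y\|^2\le\lambda_2^{-1}\sum_e\|\omega_e\|(\psi_e+\epsilon).$$
As long as $\rho\le\rho_0$, (14) therefore gives $\dot\rho\le C(\chi+\epsilon/\eta)$, and so $\rho\le C\eta$. For $C\eta<\rho_0$, the level $\rho_0$ is never reached on $[s,t]$, and the claim follows.

*Suppose that $\nu>\nu_*$.* Now $\rho$ may grow, but its growth is tied to growth of the strengths. Define
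$$\sigma=\frac{w^T(\beta-b)}{\sqrt\nu\,\|w\|},\qquad z=\frac\sigma\rho\in(-1,1),\qquad q(z)=2\sqrt{\nu_*/\nu}\,\sqrt{1-z^2}.$$
Since $\sigma^2\le\|\beta-b\|^2/\nu$,
$$\|y\|^2\le\lambda_{\max}(B^TPB)\,\xi^T(I\otimes P)\xi\le\lambda_{\max}(B^TPB)\,\rho^2(1-z^2).$$
Also, (13) reads $\|y\|\le\|w\|\dot\sigma/\sqrt\nu+C(\chi+\epsilon)$. Apply one of these bounds to each factor of $\|y\|^2$ in (14), and drop the term containing $c$. By (10),
$$\dot\rho-q(z)\dot\sigma\le C(\chi+\epsilon/\eta).\tag{15}$$

On $[-1,1]$ we have $zq(z)\le\sqrt{\nu_*/\nu}<1$. Thus
$$\Theta(z)=\exp\Big(-\int_0^z\frac{q(u)}{1-uq(u)}\,du\Big)$$
is continuously differentiable and lies between two positive constants. For $H=\rho\,\Theta(\sigma/\rho)$, (15) gives
$$\dot H=(\Theta-z\Theta')\dot\rho+\Theta'\dot\sigma=\frac{\Theta(z)}{1-zq(z)}\big(\dot\rho-q(z)\dot\sigma\big)\le C(\chi+\epsilon/\eta).$$
Hence $H(t)\le C\eta$, and therefore $\rho(t)\le C\eta$. ∎

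The last step identifies the limit.

**Lemma 6.** Suppose that $c>0$ or $\nu>\nu_*$. For each sufficiently small $\eta$, eventually
$$\|\xi\|^2+\|\alpha\|^2+\|\beta-b^*\|^2\le C\eta.$$

**Proof:** The vector $b=b^*+\eta w$ carries $d(t)$ at late times. Lemma 4 and (4) give $\ell(b^*)^T(\beta-b^*)\ge-C\eta$. With (2) and Lemma 3, this implies
$$\ell(\beta)^T(\beta-b)\ge l_1\|\beta-b\|^2-C\eta.$$
By Lemma 5, $\|y\|\le C_2\eta$. Hence (13) gives
$$\|y\|^2\le\frac{C_2\eta}{\nu}w^T\dot\beta+C\eta\chi+C\epsilon.$$
Put $W=V_{0,b}-C_2\eta\,w^T\beta/\nu$, so that $V_{0,b}-C\eta\le W\le V_{0,b}$. Substituting the last two displays into (11), with $a=0$, yields
$$\dot W\le-\gamma\chi V_{0,b}+C\eta\chi+C\epsilon\le-\gamma\chi W+C\eta\chi+C\epsilon.$$
By comparison, $\limsup W\le C\eta$. Thus $\limsup V_{0,b}\le C\eta$, which proves the lemma. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $d$ be uniformly recurrent, and suppose that $\nu>\nu_*$ or $c>0$. For every $\delta>0$ there is $\chi_0>0$ such that, for each constant $\chi\in(0,\chi_0]$, every solution of (6), (7) satisfies
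$$\limsup_{t\to\infty}\big(\|\xi(t)\|+\|\alpha(t)\|+\|\beta(t)-b^*\|\big)\le\delta\tag{16}$$
and, on every edge,
$$\limsup_{t\to\infty}\Big|\frac1{\chi t}\int_0^t\|\omega_e(\tau)\|\,d\tau-\ell_e(b_e^*)\Big|\le\delta.\tag{17}$$
In particular, for the algorithm of [4] with $\nu>\nu_*$, the small-leakage limit of $\beta$ is the least-norm point $b^*$ of $\mathcal F$. The long-run mean of $\|\omega_e\|$ is then $\chi b_e^*+o(\chi)$.

**Proof:** Lemma 6 in case (a) gives (16). Integrating (7) gives
$$\int_0^t\psi_e=\chi\int_0^t\ell_e(\beta_e)+\frac{\beta_e(t)-\beta_e(0)}{\nu}.$$
The last term is bounded, and $\|\omega_e\|-\psi_e$ is integrable. Hence (17) follows from (2) and from (16) with $\delta/\max\{1,l_2\}$ in place of $\delta$. ∎

**Remark 2.** The analysis in [4] centers the strengths at $\bar\alpha\ge1/(2\lambda_2)$ and $\bar\beta\ge f_0(N-1)$, where $f_0$ bounds the inputs. Under the conditions of Theorem 1, the limit is different. The linear strengths $\alpha_e$ disappear, even when $A$ is unstable. The switching strengths $\beta_e$ forget their initial values and are determined by the graph and $\mathcal S$ alone.

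**Remark 3.** Two cases of (3) are explicit. For $p=1$, Gale's theorem [15] states that $b$ carries $v$ exactly when $|\sum_{i\in U}v_i|\le\sum_{e\in\partial U}b_e$ for every node set $U$, where $\partial U$ is its edge boundary. So $\mathcal F$ is given by
$$b\ge0,\qquad\sum_{e\in\partial U}b_e\ge\limsup_{t\to\infty}\Big|\sum_{i\in U}d_i(t)\Big|\quad\text{for all }U.\tag{18}$$
For any $p$, suppose that $\ell_e(s)=s$ and $d(t)=\phi(t)v$, with $\phi$ scalar and $\limsup|\phi|=1$. Then (3) amounts to minimizing $\|g\|^2$ subject to $\mathbf Dg=v$. Hence $b^*_e$ is the magnitude of the electrical current through $e$ when $v$ is injected into a network of unit resistors.

## IV. Exact average tracking with optimal coupling strengths

For the algorithm of [4], Theorem 1 leaves a residual error, and its threshold involves the graph. A decaying leakage removes the residual error. The square-root term in (6), borrowed from super-twisting control [16], removes the threshold, because near consensus it dominates any linear instability.

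**Algorithm 1.**

1. Solve (5) for any $Q>0$.
2. Choose any positive $\mu,\nu,\theta,\varepsilon,\varphi$ and $c$.
3. On each edge, choose a marginal cost $\ell_e$ satisfying (2).
4. Run (6), (7) with $\chi(t)=1/(1+t)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $d$ be sublinearly recurrent. Under Algorithm 1, every solution satisfies
$$x_i(t)-\frac1N\sum_{k=1}^Nr_k(t)\to0,\qquad\alpha(t)\to0,\qquad\beta(t)\to b^*.$$
Moreover, if any edge signals achieve $\xi\to0$ in (8) with ultimate bounds $b_e$ on their norms, then $J(b)\ge J(b^*)$.

**Proof:** In case (b), Lemma 6 holds at late times for every sufficiently small $\eta$, with $C$ independent of $\eta$. Letting $\eta\to0$ gives the three limits. The last assertion follows from Lemma 2 and (3). ∎

**Remark 4.** Algorithm 1 uses none of $N$, $\lambda_2$, $f_0$ or $\mathcal S$, and $\ell_e$ need only be known at the two ends of $e$. Like [4], it uses a common clock and the initialization $s_i(0)=0$. For sublinearly recurrent inputs, it replaces the ultimate boundedness of [4], [5] by convergence of both the error and the strengths. Unlike laws without leakage, it also removes any excess strength acquired during the transient.

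## V. Bursting under slow adaptation or without recurrence

The next result shows that the constant $1/16$ in (10) cannot be reduced.

**Theorem 3.** Consider the algorithm of [4] with $N=2$, $n=p=1$, $A>0$, $B=1$, and constant inputs $f_1=-f_2=f>0$. Then $\nu_*=A^2/(8P)$. If $\nu<\nu_*$, there are $\delta_0,\chi_0>0$ such that, for every $\chi\in(0,\chi_0]$ and almost every initial value $(\omega_{12},\alpha,\beta)\in R\times R_+^2$,
$$\limsup_{t\to\infty}|\omega_{12}(t)|\ge\delta_0.$$

**Proof:** Here $\kappa=2A/P$ and $\operatorname{tr}L^+=1/2$, which gives the value of $\nu_*$. Put $k=\sqrt{2P\nu}$, so that $2k<A$. The variable $\omega=\omega_{12}=2P\xi_1$ satisfies
$$\dot\omega=(A-2P\alpha)\omega+2P\Big(f-\frac{\beta\omega}{|\omega|+\epsilon}\Big).\tag{19}$$
With $C_0$ from Lemma 3, choose $\delta_0>0$ and $\chi_0\in(0,1]$ so that
$$2PC_0\Big(\frac1\theta+\frac\mu\nu\Big)\delta_0<A-2k,\qquad A\delta_0\le Pf,\qquad(\mu\theta+\nu)\chi_0\le\frac k2.$$
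Let $E$ be the set of initial values in $R\times(0,\infty)^2$ for which $\limsup|\omega|<\delta_0$. Consider a solution starting in $E$. All inequalities in Steps 1–3 refer to late times.

*Step 1: $\alpha$ is small and $\omega$ is positive.* Since $\omega^2\le\delta_0(\psi+\epsilon)$, the function $Z=\alpha-\mu\delta_0\beta/\nu$ obeys
$$\dot Z\le-\mu\theta\chi Z+\mu\delta_0(C_0\chi+\epsilon).$$
Hence $\limsup\alpha\le C_0\delta_0(1/\theta+\mu/\nu)$, and so $2k\le A-2P\alpha\le A$. By (19), $\dot\omega\ge Pf$ whenever $-\delta_0\le\omega\le0$. Therefore $\omega>0$.

*Step 2: $\beta$ exceeds $f$ by a margin.* Put $\zeta=k\omega+2P(f-\beta)$. By (19), $\dot\omega\ge k\omega+\zeta$. Since $\psi\le\omega$ and $k^2=2P\nu$,
$$\dot\zeta\ge k\zeta+2P\nu\chi\beta.$$
As $\zeta$ is bounded, this forces $\zeta\le0$, and hence $\beta\ge f$. Put $\Delta=\nu\chi f/k$. The bounded function $\zeta+2P\Delta$ now has derivative at least $k(\zeta+2P\Delta)$, so it is also nonpositive. Thus $\beta\ge f+\Delta$.

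*Step 3: $\omega$ stays outside the boundary layer.* By (19) and Step 2,
$$\dot\omega\le A\omega-2P\Delta+2PC_0\epsilon/\omega.$$
For each $\omega_0\in(0,P\Delta/A)$, it follows that at late times $\dot\omega\le-P\Delta/2$ whenever $\omega\in[\omega_0,P\Delta/A]$. If $\omega\le P\Delta/A$ at arbitrarily large times, then $\omega\to0$. By (7) this gives $\beta\to0$, contrary to Step 2. Hence $\omega>P\Delta/A$.

*Step 4: volume expands.* The vector field of $(\omega,\alpha,\beta)$ is $C^1$ in the state. By Steps 1 and 3, its divergence along the solution satisfies, at late times,
$$A-2P\alpha-\frac{2P\beta\epsilon}{(\omega+\epsilon)^2}-(\mu\theta+\nu)\chi\ge k.$$
Let $\Phi_t$ be the solution map from time $0$ to time $t$, and let $j_t$ be its Jacobian determinant. By Liouville's formula, $j_t\to\infty$ at every point of $E$. Every solution starting in $E$ also lies at late times in the box $\mathcal K=[0,\delta_0]\times[0,C_0]^2$. Since $\Phi_t$ is injective,
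$$\int_E1_{\mathcal K}(\Phi_t)\,j_t\le\operatorname{vol}\mathcal K.$$
The integrand tends to infinity pointwise, so Fatou's lemma shows that $E$ has measure zero. ∎

**Theorem 4.** Fix a graph and a pair $(A,B)$ as in Assumptions 1 and 2, and fix all parameters in (5)–(7) except $\chi$. There are bounded smooth inputs for which every solution satisfies $\limsup_{t\to\infty}\|\xi\|\ge1$. The same inputs work for every constant $\chi\in(0,1]$ and for $\chi=1/(1+t)$.

**Proof:** Take a unit vector $v\in\mathcal X$ and a smooth function $\phi\ge0$ supported in $[0,1]$ with integral one. Let
$$f_i(t)=Fv_i\sum_{k\ge1}\phi(t-t_k),\qquad t_k=2^{k^2}.$$
Between the pulses $d=0$, so (12) holds there with $b=0$ and $a=\mathbf 1/(2\lambda_2)$. The solution is bounded by Lemma 3, and the integral of $\chi$ over the $k$th pause tends to infinity. Hence
$$\limsup_kV_{a,0}(t_k)\le\theta\|a\|^2/\gamma,$$
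a bound independent of $F$ and $\chi$.

Suppose that $\|\xi\|\le1$ at late times. By (6) and (7), for large $k$ we then have $\|\mathbf Dg\|\le C_3$ on $[t_k,t_k+1]$, with $C_3$ independent of $F$, $\chi$ and the solution. On this interval $\|\bar d\|=F$, so (9) gives $F\le C_3+C_B$. Any larger $F$ proves the theorem. ∎

**Remark 5.** The second statement of [4, Theorem 2] asserts that, for bounded continuous inputs, $\xi$ converges to a ball $\Omega_2$ of radius $O(\sqrt{\vartheta+\chi})$. Theorem 4 contradicts this on every connected graph, and Theorem 3 contradicts it even for constant inputs. The argument in [4] relies on decrease of the Lyapunov function while $\xi\notin\Omega_2$. That function also contains the strengths, so its decrease does not prevent $\xi$ from leaving $\Omega_2$ repeatedly. The ultimate boundedness proved in [4] is unaffected, and Theorem 1 gives conditions under which small leakage does produce a small error.

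## VI. Examples

The following limits are computed in closed form, with $\ell_e(s)=s$ and $p=1$.

*A ring.* Take the signals of the example in [4]:
$$A=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad f_i=\frac{i+1}{2}\sin t,\quad i=1,\dots,6.$$
With $Q=I$, (5) gives $B^TP=(\sqrt2-1)(1\ \ 1)$, which differs from the gain printed in [4]. Then $PA+A^TP=PBB^TP-I<0$, so Theorem 1 applies for every $\nu>0$. Place the agents on a ring with edges $12,23,34,45,56,61$. The electrical currents of Remark 3 give
$$b^*=\tfrac1{24}(5,\,13,\,19,\,13,\,5,\,35)^T.$$
The static rule $f_0(N-1)$ of [4] assigns $17.5$ to every edge.

*A triangle.* Let $f_i=\sin(t+2\pi i/3)$. By (18), any two capacities must sum to at least one, so $b_e^*=1/2$. The electrical currents $(f_i-f_j)/3$ have amplitude $1/\sqrt3>1/2$. The limiting strengths can therefore be smaller, on every edge, than the peaks of the instantaneous least-norm flow.

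*A complete graph.* Let $f_i=f_0\sin(\varpi_it)$, with rationally independent frequencies $\varpi_i$. The right side of (18) is $2f_0|U|(N-|U|)/N$. By symmetry and uniqueness, $b_e^*=2f_0/N$. This is smaller than the static rule by the factor $N(N-1)/2$.

## VII. Conclusions

For uniformly recurrent inputs and $\nu>\nu_*$, the leakage in the adaptive algorithm of [4] selects, as it tends to zero, the solution of a robust network design problem. With a decaying leakage and a square-root term, the selection and the tracking become exact for all sublinearly recurrent inputs and all adaptation rates. Three questions are not settled here: the rate of convergence in Theorems 1 and 2, the critical case $\nu=\nu_*$, and the exact threshold beyond two scalar agents.

## References

[1] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, vol. 39, 2019.

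[2] F. Chen, Y. Cao and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[3] R. Aldana-López, R. Aragüés and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," arXiv:2204.12344.

[4] Y. Zhao, Z. Duan and Z. Li, "Distributed average tracking for multiple reference signals with general linear dynamics," arXiv:1312.7445.

[5] Y. Zhao, Y. Liu, Z. Li and Z. Duan, "Distributed average tracking for multiple signals generated by linear dynamical systems: An edge-based framework," *Automatica*, vol. 75, 2017; arXiv:1606.09329.

[6] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, 1984.

[7] Z. Li, Z. Duan and F. L. Lewis, "Distributed robust consensus control of multi-agent systems with heterogeneous matching uncertainties," *Automatica*, vol. 50, 2014; arXiv:1312.7379.

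[8] S. Y. Shafi and M. Arcak, "An adaptive algorithm for synchronization in diffusively coupled systems," arXiv:1309.1794.

[9] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control," in *Advances in Sliding Mode Control*, Springer, 2013.

[10] V. Cacchiani, M. Jünger, F. Liers, A. Lodi and D. R. Schmidt, "Single-commodity robust network design with finite and Hose demand sets," *Mathematical Programming*, vol. 157, 2016.

[11] R. Cominetti, J. Peypouquet and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differential Equations*, vol. 245, 2008.

[12] V. Bonifaci et al., "Physarum-inspired multi-commodity flow dynamics," arXiv:2009.01498.

[13] L. Hsu and R. R. Costa, "Bursting phenomena in continuous-time adaptive systems with a σ-modification," *IEEE Trans. Automatic Control*, vol. 32, 1987.

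[14] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, 1997.

[15] D. Gale, "A theorem on flows in networks," *Pacific J. Mathematics*, vol. 7, 1957.

[16] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.
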